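# Near-Minimax Classification in Fixed Polynomial Time: A Threshold at Six Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

How much smoothness of the Bayes decision boundary can a classifier exploit if the exponent of its running time may not grow with the dimension $d$? Enumerating local polynomials exploits two derivatives. We show that six can be exploited. For Hölder-$\gamma$ boundaries with $1\le\gamma\le6$ and $d\ge7\gamma+1$, we construct a tree classifier that attains the minimax rate $n^{-\gamma/(\gamma+d-1)}$, up to logarithms, in $O(n^6)$ operations. It needs a bounded feature density and no noise condition. In the statistical query model the number six is sharp. For every $\gamma\ge6$ and every fixed $C\ge7$, the best rate attainable with $n^C$ queries is $n^{-(6+o(1))/d}$ as $d\to\infty$. The main tool is a covering theorem for the sets on which the members of a family of polynomials touch its envelope.

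## 1 Introduction

Scott and Nowak [1] showed that a dyadic classification tree, pruned with a spatially adaptive penalty, is near-minimax for Lipschitz decision boundaries and can be computed in $O(n^2)$ operations. The exponent 2 is the same in every dimension. For boundaries of Hölder smoothness $\gamma<d-1$, the minimax rate is $n^{-\gamma/(\gamma+d-1)}$ [2]. To use this extra smoothness, Scott and Nowak placed polynomial classifiers at the leaves. They noted two shortcomings: their rate is not minimax, and fitting the leaves exactly is infeasible.

Polynomial time for each fixed $d$ would not remove the second shortcoming. One can enumerate all quantized local polynomials at the minimax resolution, as wedgelet and surflet methods do [3,4]. But there are $n^{T}$ of them, with $T$ of order $d^{\lceil\gamma\rceil-2}$ for $\gamma>1$. This exponent is bounded only for $\gamma\le2$, and it has order $d^4$ at $\gamma=6$. We therefore ask what is possible in *fixed polynomial time*, meaning $O(n^C)$ operations with $C$ independent of $d$. The implied constant may depend on $d$.

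We find a threshold at $\gamma=6$. Up to that value, near-minimax classification is possible in fixed polynomial time. Above it, near-minimax classification requires $n^{\Omega(d)}$ statistical queries.

The number six arises as follows. In high dimension, $n$ samples populate cells of side about $s=n^{-1/d}$. Suppose a smooth boundary grazes a region of predominantly positive labels along a thin ridge. Within a cell the ridge is flat to accuracy $s^2$, and hyperplanes are cheap to enumerate. So the ridge can stay hidden only if its width is below $s^2$. Its height is then below $s^4$, and its volume below $s^6$. Most of our work is to prove that nothing worse can happen.

Earlier efficient tree methods are near-minimax for $\gamma\le1$ [1,5], or use affine leaves to treat regression functions of smoothness at most two [6]. Methods for higher boundary smoothness [2,7,8] minimize nonconvex empirical criteria and have no comparable time bound. Even empirical error minimization over halfspaces is conditionally hard as $d$ grows [9]. We know of no earlier near-minimax classifier that runs in fixed polynomial time for any $\gamma>2$.

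Three of our ingredients are borrowed. The use of low moments to detect signal is adapted from work on halfspaces with Massart noise [10], which also proves query lower bounds for Gaussian features. Our voting step is the sleeping experts method [11,12], used as in multigroup learning [13]. Our lower bound uses pairwise correlations [15] and moment matching [16].

## 2 Smooth Boundaries and Statistical Queries

Put $k=d-1$ and write $X=(x,z)\in[0,1]^k\times[0,1]$. Let $Y\in\{-1,1\}$, and fix $\gamma,c_1,c_2\ge1$.

**Definition 1** *Let $\mathcal G(\gamma)$ be the class of distributions of $(X,Y)$ satisfying the following.*

**A1** (Bounded density): *$X$ has a density bounded by $c_1$.*

**A2** (Smooth boundary): *For some $f^*:\mathbb R^k\to\mathbb R$ of Hölder-$\gamma$ norm at most $c_2$, we have $(z-f^*(x))\,\mathbf E[Y|X]\ge0$ almost surely.*

The norm bounds all derivatives of order less than $\gamma$, and the Hölder constant of the highest ones. Let $g$ be the product of the density and $\mathbf E[Y|X]$, extended by zero outside the cube. The excess risk of a classifier $h$ is
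$$\epsilon(h)-\epsilon^*=\int|g|\,\mathbf 1\{h\ne\operatorname{sign}g\}.$$
Write $\theta=\gamma/(k+\gamma)$, so that the minimax rate is $n^{-\theta}$ when $\gamma<k$.

The analysis in [1] rests on the fact that an event of probability $\mu$ can be estimated to accuracy about $\sqrt{\mu/n}$. The statistical query model [14,15] takes this as its only access to the distribution.

**Definition 2** *A query rule at sample size $n$ adaptively chooses functions $\Phi(X,Y)\in[0,1]$. For each it receives a number within $\sqrt{\mu/n}+1/n$ of $\mu=\mathbf E\Phi$. It then outputs a classifier. It may use randomness and unlimited computation, and its guarantees must hold for all legal answers.*

Unless stated otherwise, constants $c,C$ and implied constants may depend on $d,\gamma,c_1,c_2$, but not on $n$.

## 3 Near-Minimax Rates up to Six Derivatives

The data will confine the boundary locally to a family $K$ of polynomials. Unresolved signal can then lie only where the boundary touches the envelope of $K$. We need to cover these places using a short list of candidates.

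Let $Q_j=[-1,1]^j$. Let $\mathcal P_j$ be the polynomials of degree at most 5 on $\mathbb R^j$, with the supremum norm on $Q_j$. Let $\mathcal K_j$ be the nonempty compact subsets of $\{f\in\mathcal P_j:\|f\|\le2\}$. For $f\in K\in\mathcal K_j$, define the *contact set*
$$\Gamma_K(f,\sigma)=\Big\{x\in Q_j:\ f(x)\ge\max_{f'\in K}f'(x)-\sigma\ \text{ or }\ f(x)\le\min_{f'\in K}f'(x)+\sigma\Big\}.$$

A *box* $B$ is the image of $Q_j$ under a specified invertible affine map. Write $|B|$ for the absolute determinant of its linear part, and $S$ for the $\ell_\infty$ operator norm of that part. A *prism* is a triple $(B,p,H)$, with *base* $B$, *reference* $p\in\mathcal P_j$ and *height* $H>0$. Its volume is $V=|B|H$. It *holds* $f$ if $|f-p|<H/3$ on $B$.

**Definition 3** *Fix a class of admissible prisms, each with a cost and a weight. A $(c,w)$-scheme consists of a number $\sigma>0$, a finite set $\mathcal L$ of admissible prisms, and a list $\mathcal L(K)\subset\mathcal L$ for every $K\in\mathcal K_j$, such that:*

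*(i) the total weight of $\mathcal L(K)$ is at most $w$;*

*(ii) for every $f\in K$, some prisms of $\mathcal L(K)$ that hold $f$ have total cost at most $c$ and have bases covering $\Gamma_K(f,\sigma)$.*

**Theorem 1** *Let $k\ge3$ and $1\le\gamma\le6$. In dimension $k$, call a prism admissible if $H\ge S^\gamma$, and give it cost $V^{1-\theta}$ and weight $V^5$. Then a $(1,\frac12)$-scheme exists.*

Cost will control the risk, and weight the size of the tree. The essential point is that the weight exponent 5 does not depend on $k$.

**Theorem 2** *Let $1\le\gamma\le6$ and $d\ge7\gamma+1$.*

*(a) There is a randomized classifier $h_n$, computed from $n$ samples in $O(n^6)$ operations, with*
$$\sup_{\mathcal G(\gamma)}\ \mathbf E\{\epsilon(h_n)\}-\epsilon^*=O\Big(\Big(\frac{\log n}{n}\Big)^{\gamma/(\gamma+d-1)}\log n\Big).$$

*(b) There is a query rule that makes $O(n^6)$ queries and has excess risk $O(n^{-\gamma/(8\gamma+d-1)}\log n)$, uniformly over $\mathcal G(\gamma)$.*

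We count real arithmetic and rounding at unit cost. The algorithm uses a finite table that depends only on the parameters of the class.

The theorem also covers boundaries that are graphs only within each cube of a fixed grid, as in [1]. In that case, grow a tree for every cube, coordinate and orientation, ignoring data outside the cube. Then intersect its tiles with the cube, and pool all the tiles in the voting step of Section 5.

## 4 The Limit for Smoother Boundaries

**Theorem 3** *Let $\gamma\ge1$ and $\nu=\lfloor d/2\rfloor-1$, and let $r$ be an integer with $1\le r<\nu-6$. For all large $n$, every query rule making at most $n^{r^2/d}$ queries has worst-case expected excess risk at least*
$$c\,n^{-3/(\nu-r)}$$
*over $\mathcal G(\gamma)$. This holds even if $X$ is uniform and $f^*$ is a polynomial of degree four on the cube.*

**Corollary 1** *Fix $\gamma\ge6$ and $C\ge7$. Let $a_d$ be the supremum of the $a$ for which $n^C$ queries suffice for excess risk $O(n^{-a})$ over $\mathcal G(\gamma)$. Then*
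$$\lim_{d\to\infty}d\,a_d=6.$$
*If $\gamma>6$, attaining the minimax rate up to logarithms requires at least $n^{((1/2-3/\gamma)^2-o(1))d}$ queries, where $o(1)$ refers to $d\to\infty$.*

Indeed, Theorem 2(b) at smoothness 6 gives $a_d\ge6/(d+47)$. Theorem 3 with $r=\lceil\sqrt{Cd}\,\rceil$ gives $a_d\le6/(d-O(\sqrt d))$. For the last assertion, take the largest $r$ with $3/(\nu-r)<\theta$.

The classifier of Theorem 2(a) uses statistics of pairs of observations. Section 7.3 also shows that statistics of order up to $r$ do not separate the hard distributions from their common background, in the low-degree sense of [17].

## 5 Efficient Algorithms

Fix a scheme from Theorem 1, discard prisms that appear in no list, and let $h_0$ be the least height in $\mathcal L$. Put $R=\lceil1+1/h_0\rceil$. We use a small constant $\rho$, with $1/\rho$ an integer, and a large constant $H_0$. Both are chosen in Section 7.2.

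Half of the sample grows the tree. It is split into $2L$ batches of size $n_1\asymp n/\log n$, where $L$ is a large multiple of $\log n$. The other half is used for voting.

**Nodes and tiles.** Each node is a prism $(B,p,H)$, and the root is $([0,1]^k,0,H_0)$. If $A$ is the affine map of $B$, the node's *local coordinates* $(\tilde x,\tilde z)$ are defined by
$$x=A\tilde x,\qquad z=p(x)+H\tilde z.$$
In these coordinates, divide $Q_k\times[-R,R]$ into closed cubes of side $\rho$, called *tiles*. A node has $O(1)$ tiles, each of Lebesgue volume $v\asymp V$ in the original coordinates. A node with $V<1/n_1$ is *terminal*. Every other node is processed as follows.

**Marking.** Rescale a tile from local coordinates to $[0,1]^d$, and give it the uniform probability measure. Put $N=n_1v$ and $\delta=1/\lceil N^{1/k}\rceil$. Divide its base into cubes of side $\delta$. Consider the space of functions that, over each such cube, equal a member of $\mathcal P_k$ plus a multiple of the last coordinate. Its dimension is $O(N)$. Choose an orthonormal basis by rescaling one fixed basis to each cube.

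Let $a$ be the vector of inner products of $g$ with this basis, and let $\bar g$ be the mean of $g$ on the tile. A batch estimates the inner product with a function $e$ by $N^{-1}\sum_iY_ie(X_i)$, summed over its points in the tile. Two batches give independent estimates $\hat a,\hat a'$.

Let $\hat T$ be the median of $L$ independent copies of $\langle\hat a,\hat a'\rangle$, and let $\hat g$ be the median of $L$ estimates of $\bar g$. Put $\kappa=CN^{-1/2}$ with $C$ large. If $\hat T>(1+c_1)\kappa$, mark the tile with the sign of $\hat g$, breaking ties arbitrarily.

**Branching.** Let $K$ consist of the $f\in\mathcal P_k$ with $\|f\|\le2$ such that
$$\pm(\tilde z-f(\tilde x))\ge-\sigma/2\quad\text{at the center of every tile marked }\pm.\tag{1}$$
If $K$ is empty, the node has no children. Otherwise each $(B',p',H')\in\mathcal L(K)$ gives the child
$$(A(B'),\ p+H\,p'\circ A^{-1},\ HH').$$
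There are finitely many patterns of marks, so branching is a table lookup.

**Voting.** Each tile and each sign form an *expert*, which predicts that sign on the tile and abstains elsewhere. Expert $e$ has initial weight $w_e=1$ and rate $\eta_e=\min\{\frac12,\sqrt{\log n/(nv)}\}$.

Process the remaining observations in order. At $X_t$, follow a non-abstaining expert drawn with probability proportional to $\eta_ew_e$. Let $\lambda_t$ be the probability that this prediction differs from $Y_t$. Let $r_{e,t}$ be $\lambda_t$ minus the error indicator of $e$, or zero if $e$ abstains. Update
$$w_e\leftarrow w_e(1+\eta_er_{e,t}).$$
Finally, take the predictor in use at a uniformly random time. Obtain $h_n$ by thresholding its probability of predicting $+1$ at an independent uniform number.

**Running time.** Volumes multiply along the tree. By the weight bound, $\sum V^5$ at least halves in each generation. Every node has $V\ge c/n_1$. Hence the tree has $O(n^5)$ nodes and depth $O(\log n)$. Marking and voting take $O(n)$ operations per node, for a total of $O(n^6)$.

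## 6 Conclusions

Near-minimax classification with a dimension-free time exponent extends to boundaries with six derivatives. For query rules, further derivatives do not improve the leading term $6/d$ of the rate exponent. In particular, such rules cannot reach, with a dimension-free exponent, the nearly parametric rates that exactly fitted polynomial leaves offer for large $\gamma$ [1].

Two limitations should be kept in mind. The constants in Theorem 1 come from compactness and may be enormous, so Theorem 2 concerns exponents and is not a recipe for implementation. Also, Theorem 3 concerns a restricted model of computation, and we have no matching lower bound for arbitrary algorithms.

## 7 Proofs

The proof of Theorem 1 starts from two general facts. The first is a form of the classical fact that a convex body has only countably many vertices. By an *$M$-graph* we mean a set on which one coordinate is a function of the others, with $C^2$ norm at most the integer $M$.

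**Lemma 1** *Let $K\in\mathcal K_j$. For all but countably many $f\in K$, the set $\Gamma_K(f,0)$ lies in a countable union of $M$-graphs, where $M$ may vary.*

*Proof.* Let $U_f=\{x\in Q_j:f(x)=\max_{f'\in K}f'(x)\}$. The pairs $(f,U_f)$ with $U_f\neq\emptyset$ form a separable metric space, using Hausdorff distance in the second entry. Only countably many of them are isolated.

For any other pair, choose $(f_i,U_{f_i})\to(f,U_f)$ with $f_i\ne f$. Along a subsequence, $(f_i-f)/\|f_i-f\|$ converges to a nonzero polynomial $P$. Since $f_i\le f$ on $U_f$, we have $P\le0$ there. Since $f_i\ge f$ on $U_{f_i}$, we also have $P\ge0$ on $U_f$. Thus $U_f\subset\{P=0\}$.

Every zero of $P$ is a zero, with nonzero gradient, of $P$ or of one of its partial derivatives of some order. The implicit function theorem covers these zeros by countably many graphs. The lower envelope is treated in the same way. $\square$

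We call the countably many remaining $f$ *exceptional*.

**Lemma 2** *Suppose every $K\in\mathcal K_j$ has a countable list of admissible prisms, of total weight at most $w$, with the following property. For each $f\in K$, finitely many listed prisms hold $f$, have total cost at most $c$, and have bases covering a neighborhood of $\Gamma_K(f,0)$ in $Q_j$. Then a $(c,w)$-scheme exists.*

*Proof.* Give $\mathcal K_j$ the Hausdorff metric. The envelopes depend continuously on $K$, uniformly on $Q_j$, and holding is an open condition. So the cover chosen for $(K,f)$ also works for $\Gamma_{K'}(f',\sigma)$ whenever $(K',f',\sigma)$ is close enough to $(K,f,0)$.

By compactness of $K$, one finite sublist and one $\sigma>0$ work for all $K'$ near $K$ and all $f'\in K'$. The space $\mathcal K_j$ is compact, so finitely many such neighborhoods cover it. Take the union of their sublists and the least of their $\sigma$. $\square$

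### 7.1 Proof of Theorem 1

Put $\alpha=\min(\gamma,2)$ and $\beta=\min(\gamma,4)$. We will use
$$(k+1+\beta)(1-\theta)>k-1,\qquad(k+2+\alpha)(1-\theta)>k-2.\tag{2}$$
These inequalities are equivalent to $k(2+\beta-\gamma)+\gamma>0$ and $k(4+\alpha-\gamma)+2\gamma>0$. Both hold because $\gamma\le6$.

We first build a scheme in dimension $k-1$, and then iterate it along a graph in dimension $k$.

**Lemma 3** *In dimension $k-1$, call a prism admissible if its base meets $Q_{k-1}$, $S\le\frac12$ and $H\ge S^\beta$. Give it cost $(S^2V)^{1-\theta}$ and weight $S^{-2(k+1)}(S^2V)^5$. Then an $(\varepsilon,\varepsilon)$-scheme exists for every $\varepsilon>0$.*

*Proof.* We verify the hypothesis of Lemma 2 for a given $K$.

For the $i$th exceptional $f$, list the $m^{k-1}$ congruent subcubes of $Q_{k-1}$, with reference $f$ and height $m^{-\beta}$. Each has $S=1/m$ and $S^2V=m^{-(k+1+\beta)}$. As $m\to\infty$, their total cost tends to zero by (2), and their total weight $m^{-2k-4-5\beta}$ does too. Choose $m$ so that both are below $\varepsilon2^{-i-1}$.

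Next fix $M$, a coordinate $y$, and a small dyadic $s$. Write $u\in\mathbb R^{k-2}$ for the other coordinates. Consider the prisms with the following data, keeping those whose base meets $Q_{k-1}$.

- The base is $\{\|u-u_0\|_\infty\le s,\ |y-\ell(u)|\le C_Ms^2\}$, with $u_0\in s\mathbb Z^{k-2}\cap Q_{k-2}$.
- The function $\ell$ and the reference $p$ are affine. Their values at the center are multiples of $s^2$, and their slopes are multiples of $s$. All these numbers are $O_M(1)$.
- The height is $C_M's^\alpha$, with $C_M'$ large.

For small $s$ these prisms are admissible, with $S\asymp s$ and $S^2V\asymp s^{k+2+\alpha}$. There are $O_M(s^{-(k-2)}s^{-k}s^{-(k+1)})$ of them, so their total weight is $O_M(s^9)$. List them for all $M$, all coordinates and all dyadic $s\le s_M$. Choose the $s_M$ so that the total weight is below $\varepsilon/2$.

Take $f\in K$ and an $M$-graph. Round the tangent planes of the graph and of $f$. By Taylor's theorem, the part of the graph in $Q_{k-1}$ is covered by the interiors of the bases of $O(s^{-(k-2)})$ listed prisms that hold $f$. By (2), their total cost tends to zero with $s$.

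If $f$ is not exceptional, cover the $i$th graph of Lemma 1 at cost $\varepsilon2^{-i}$. Since $\Gamma_K(f,0)$ is compact, a finite subcover suffices. $\square$

**Lemma 4** *Fix $K\in\mathcal K_k$, $M$, $\varepsilon>0$, and a splitting of coordinates $x=(u,y)\in\mathbb R^{k-1}\times\mathbb R$. There is a finite list of prisms, with $H\ge S^\gamma$ and $\sum V^5\le\varepsilon$, having the following property. For every $f\in K$ and every $M$-graph $y=\phi(u)$, the part of $\Gamma_K(f,0)$ on the graph is covered by the interiors of the bases of listed prisms that hold $f$ and satisfy $\sum V^{1-\theta}\le\varepsilon$.*

*Proof.* We sort the pairs $\omega=(\phi,f)$ into successively smaller classes, which may overlap. Put $b_\omega(u)=\partial_yf(u,\phi(u))$. Everything below takes place in a fixed bounded region, where $\phi$ and $b_\omega$ have uniformly bounded $C^2$ norms.

*Labels.* Let $D\subset\mathbb R^{k-1}$ be a box with center $u_D$, and let $S(D)\le s\le1$. The *label* of $\omega$ at $(D,s)$ records the values of $\phi$ and $b_\omega$ at $u_D$, rounded to multiples of $s^2$. It also records their gradients there, rounded to multiples of $s$. It defines affine functions $\ell,b$ with
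$$|\phi-\ell|,\ |b_\omega-b|\le C_0s^2\qquad\text{for }\|u-u_D\|_\infty\le2s.$$
On the slab $\Sigma=\{\|u-u_D\|_\infty\le2s,\ |y-\ell(u)|\le2C_0s^2\}$ we then have $\partial_yf=b+O(s^2)$. So two pairs with the same label satisfy
$$\big|(f-f')(u,y)-(f-f')(u,\ell(u))\big|\le C_1s^4\qquad\text{on }\Sigma.\tag{3}$$

Now let $D'$ meet $D$, with $S(D')\le s'\le s/2$. Then $D'$ lies within $2s$ of $u_D$. The label at $(D,s)$ determines the two values at $u_{D'}$ up to $O(s^2)$, and the two gradients up to $O(s)$. It is therefore compatible with at most
$$C_2(s/s')^{2(k+1)}\tag{4}$$
labels at $(D',s')$. For each of them, the graph of the new function $\ell'$ over $D'$ lies in $\Sigma$.

The constants $C_0,C_1,C_2$ depend only on $k$ and $M$. Take a scheme from Lemma 3 with cost at most $\frac12$ and weight at most $1/(2C_2)$. Let $\sigma_1$ be its tolerance and $h_1$ its least height. Choose $H_1\ge\max(1,C_1/\sigma_1,3C_1/h_1)$.

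*States.* A *state* is a quadruple $(D,s,H,\Omega)$. Here $\Omega$ is a nonempty set of pairs with a common label at $(D,s)$, and
$$H\ge H_1s^\beta,\qquad|(f-f')(u,\ell(u))|\le H\quad\text{for all }u\in D\text{ and }\omega,\omega'\in\Omega.\tag{5}$$
Start with $D=Q_{k-1}$, $s=1$ and $H=H_1$, with one state for each of the finitely many labels. Enlarge $H_1$ if necessary so that (5) holds. Since $\beta\le4$, every state satisfies
$$C_1s^4\le H\min(\sigma_1,h_1/3).\tag{6}$$

*Refinement.* Given a state, fix $(\phi_0,f_0)\in\Omega$. For $\omega\in\Omega$, let $a_\omega\in\mathcal P_{k-1}$ be $(f-f_0)(u,\ell(u))/H$, written in the coordinates of $D$. Let $K'\in\mathcal K_{k-1}$ be the closure of the set of these polynomials.

For each $\pi=(B_\pi,p_\pi,H_\pi)\in\mathcal L(K')$, let $D'$ be the image of $B_\pi$ under the affine map of $D$. Put $s'=sS_\pi$ and $H'=HH_\pi$. Take the pairs in $\Omega$ for which $\pi$ holds $a_\omega$, and split them by their label at $(D',s')$. Each resulting class defines a child state.

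The children satisfy (5). Its first part follows from $H_\pi\ge S_\pi^\beta$. For the second, holding gives $|(f-f')(u,\ell(u))|<2H'/3$ on $D'$. By (3) and (6), replacing $\ell$ by $\ell'$ adds at most $H'/3$.

The children also cover the contact points. Suppose that $\omega\in\Omega$, $u\in D$ and $(u,\phi(u))\in\Gamma_K(f,0)$. At that point $f$ is the largest or the smallest member of $K$. By (3) and (6), $u$ lies in $\Gamma_{K'}(a_\omega,\sigma_1)$, in the coordinates of $D$. So the cover that the scheme provides for $a_\omega$ contains $u$. Each prism of that cover gives exactly one child containing $\omega$.

*Counting.* Assign to a state the number $v=|D|s^2H$. Passing to a child multiplies $v$ by $S_\pi^2V_\pi$. By (4) and the weight bound, $\sum v^5=O(2^{-i})$ over all states of generation $i$. By the cost bound, the contact points of each $\omega$ lie over states of generation $i$ that contain $\omega$ and have $\sum v^{1-\theta}=O(2^{-i})$.

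Turn each state of generation $i$ into a prism with reference $f_0$, height $C_3H$ and base
$$\{(u,y):u\in2D,\ |y-\ell(u)|\le2C_0s^2\},$$
where $2D$ is the dilate of $D$ about its center. A polynomial of degree at most 5 that is bounded by $H$ on $D$ is $O(H)$ on $2D$. Together with (3) and (6), this shows that the prism holds every $f$ occurring in $\Omega$, if $C_3$ is a large constant.

The interior of the base contains the graph of $\phi$ over $D$. The base has $S=O(s)$, and $H\ge s^\gamma$, so $C_3H\ge S^\gamma$ for large $C_3$. Finally, $V$ is a constant multiple of $v$. Taking $i$ large proves the lemma. $\square$

To prove Theorem 1, fix $K$. For the $i$th exceptional $f$, list the $m^k$ congruent subcubes of $Q_k$, with reference $f$ and height $m^{-\gamma}$. Their total cost is $m^{k-(k+\gamma)(1-\theta)}=1$. Choose $m$ so that their total weight is at most $2^{-i}/4$.

Add the lists of Lemma 4 for every coordinate and all $M,i\ge1$, with $\varepsilon=2^{-M-i}/(4k)$. The total weight is now at most $\frac12$. If $f$ is not exceptional, treat the $i$th graph of Lemma 1 with the appropriate list of index $i$. This gives an open cover of $\Gamma_K(f,0)$ of total cost less than 1. Pass to a finite subcover and apply Lemma 2. $\square$

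### 7.2 Proof of Theorem 2

Call a node *true* if $|f^*-p|\le H$ on $B$. The root is true if $H_0\ge c_2$. Call a tile *crossed* if it meets the graph of $f^*$, and *pure* otherwise. On a pure tile, $g$ has only one sign.

Admissibility gives $H\ge H_0S^\gamma$ at every node. At a true node, let $\tilde f$ be the boundary in local coordinates. Let $f\in\mathcal P_k$ be the Taylor polynomial of $f^*$ of degree $\lceil\gamma\rceil-1$ at the center of $B$, expressed in the same coordinates. On $Q_k$ and on all bases in $\mathcal L$,
$$|\tilde f-f|\le CS^\gamma/H\le C/H_0\le\rho,\tag{7}$$
provided $H_0$ is chosen large after $\rho$.

Hence $\|f\|\le2$, so the Lipschitz constant of $f$ on $Q_k$ is bounded in terms of $k$. On a crossed tile, both $|\tilde z-f(\tilde x)|$ and $|\tilde z-\tilde f(\tilde x)|$ are therefore at most $C\rho$. Choose $\rho\le h_0/2$ so that $C\rho\le\min(1,\sigma/4)$.

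**Accuracy of the marks.** By A1, the covariance matrix of $\hat a$ is at most $(c_1/N)I$. Also $\|a\|\le c_1$, and the dimension is $O(N)$. Thus $\langle\hat a,\hat a'\rangle$ has mean $\|a\|^2$ and variance at most
$$2c_1\|a\|^2/N+O(N)\,c_1^2/N^2=O(1/N).$$
Each estimate of $\bar g$ also has variance $O(1/N)$.

Only $n^{O(1)}$ nodes can ever be generated, because $\mathcal L$ is finite and the depth is $O(\log n)$. Apply Chebyshev's inequality, Hoeffding's inequality for the medians, and a union bound over these nodes. With probability at least $1-1/n$, every tested tile satisfies
$$|\hat T-\|a\|^2|\le\kappa,\qquad|\hat g-\bar g|\le\kappa.\tag{8}$$
We work on this event. Its complement adds at most $1/n$ to the risk.

Let $m$ be the mean of $|g|$ on a tile. If the tile is marked, then $c_1m\ge\|a\|^2>c_1\kappa$. On a pure tile $|\bar g|=m$. So every marked pure tile has the correct sign.

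Now consider an unmarked tile of a nonterminal true node. In the tile's unit-cube coordinates, let $\zeta$ be the last coordinate and $F$ the boundary function. Then $F$ is bounded by a constant, and is within $C\delta^\gamma$ of a piecewise polynomial on the $\delta$-grid. The set $\{|\zeta-F|\le t\}$ carries at most $2c_1t$ of the mass $m$. By A2,
$$\frac{m^2}{4c_1}=\int_0^\infty(m-2c_1t)_+\,dt\le\int|g|\,|\zeta-F|=\int g\,(\zeta-F)\le C\|a\|+C\delta^\gamma m.$$
Since $\|a\|^2=O(\kappa)$, we obtain
$$m=O(\delta^\gamma+\kappa^{1/4}).\tag{9}$$
This is $O(N^{-\gamma/k}+N^{-1/8})$, which is $O(N^{-\theta})$ because $k\ge7\gamma$. In the original coordinates, such a tile therefore has
$$\int_{\rm tile}|g|=O(V^{1-\theta}n_1^{-\theta}).\tag{10}$$
The tiles of terminal nodes satisfy (10) too, since $V<1/n_1$.

**A subtree that follows the boundary.** At a nonterminal true node, $f$ satisfies (1). For pure tiles this follows from (7) and the correctness of their marks. For crossed tiles it follows from $|\tilde z-f|\le\sigma/4$. Thus $f\in K$.

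Suppose a crossed tile is marked $+$. By (1), every $f'\in K$ satisfies $f'\le f+3\sigma/4$ at the center of its base. For small $\rho$, it satisfies $f'\le f+\sigma$ on the whole base. The mark $-$ is symmetric. So the base of every marked crossed tile lies in $\Gamma_K(f,\sigma)$.

*Select* the children given by the scheme's cover for $f$. They are true, by (7) and $\rho\le h_0/2$. Starting at the root, this defines a subtree, which is used only in the analysis. By the cost bound, $\sum V^{1-\theta}$ does not increase from one generation of the subtree to the next. Hence
$$\sum_{\rm selected}V^{1-\theta}=O(\log n).\tag{11}$$

A point of a marked crossed tile of a selected node lies over the base of a selected child. It has $|\tilde z-\tilde f|\le1$, so its last coordinate in that child is at most $1+1/h_0\le R$ in absolute value. It therefore lies in a tile of the child. The tiles of the root cover $[0,1]^d$. By induction, every point lies in a tile of a selected node that either is pure or satisfies (10).

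**Voting.** Condition on the tree. The prediction rule gives $\sum_e\eta_ew_er_{e,t}=0$, so the total weight remains $O(n^5)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, each expert satisfies
$$\sum_tr_{e,t}\le\frac{C\log n}{\eta_e}+\eta_e\,\#\{t:X_t\in\text{its tile}\}.$$
Let $e$ be a pure tile with its correct sign. Given the past, the expectation of $r_{e,t}$ is that tile's contribution to the excess risk of the current predictor. Averaging over $t$, its expected contribution to the excess risk of $h_n$ is
$$O\Big(\sqrt{V\log n/n}+\log n/n\Big)=O(V^{1-\theta}n_1^{-\theta}).$$
Here we used $V\ge c/n_1$ and $\theta\le\frac12$. The integrand of the excess risk is nonnegative, so we may sum over overlapping tiles. With (10) and (11), the total is $O(n_1^{-\theta}\log n)$. This proves (a).

**The query rule.** For (b), put $n_1=n$, $\delta=1/\lceil N^{1/(k+8\gamma)}\rceil$ and $\kappa=C\delta^{4\gamma}$.

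Each basis function is $O(\delta^{-k/2})$, and its support has probability $O(v\delta^k)$. Querying the rescaled positive and negative parts of $Ye(X)$ gives the corresponding entry of $a$ to within $O(N^{-1/2})$. The same holds for $\bar g$. Thus
$$\|\hat a-a\|=O(\delta^{-k/2}N^{-1/2})=O(\delta^{4\gamma}),$$
and (8) holds with $\hat T=\|\hat a\|^2$. By (9), the bound (10) holds with $\theta'=\gamma/(k+8\gamma)$ in place of $\theta$. So does (11), because $\theta'\le\theta$ and $V=O(1)$.

Replace voting by the following procedure, starting from any classifier $h$. The decrease in risk from relabeling a tile by a sign $\varsigma$ is $\mathbf E[\varsigma Y\mathbf 1\{X\in\text{tile},\,h(X)\ne\varsigma\}]$. Two queries estimate it to within $\tau=2(\sqrt{c_1v/n}+1/n)$. Whenever an estimate exceeds $2\tau$, relabel that tile.

Each relabeling lowers the risk by at least $1/n$, so the procedure stops after $O(n^6)$ queries. At that point each pure tile contributes at most $3\tau=O(V^{1-\theta'}n^{-\theta'})$. Summing as before proves (b). $\square$

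### 7.3 Proof of Theorem 3

**The distributions.** Choose a bounded, compactly supported $\psi:\mathbb R\to\mathbb R$ whose moments of orders $0,\dots,\nu-1$ vanish, with
$$\psi(v)=-2\ \ (|v|\le1),\qquad\psi(v)=-1\ \ (1<|v|\le2),\qquad|\psi(v)|\le1\ \ (|v|>2).$$
Such a function exists: cancel the moments with a polynomial supported on $[J,2J]$. By rescaling, that polynomial is $O(1/J)$, so a large $J$ works.

Among the coordinates of $x$, choose disjoint groups $u,y\in[0,1]^\nu$ and $t\in[0,1]$. Let $W$ be uniform on $[-1,1]^{\nu\times\nu}$. Put
$$q=n^{-1/(\nu-r)},\qquad F_W=\tfrac12+\frac{y^\top Wu}{4\nu^2},\qquad f_W=\tfrac12-c_0(t-F_W)^2.$$
For small $c_0>0$, the restriction of $f_W$ to the cube has an extension of Hölder norm at most $c_2$.

Let $\chi(y)\in[0,\frac14]$ be smooth, not identically zero, and compactly supported in $(0,1)^\nu$. Define
$$g_0=\chi(y)\,\mathbf 1\{c_0q^2\le\tfrac12-z\le4c_0q^2\},\qquad g_W=g_0\,\psi\Big(\frac{t-F_W}{q}\Big).$$
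Let $X$ be uniform. Under $P_W$ let $\mathbf E[Y|X]=g_0+g_W$, and under $P_0$ let $\mathbf E[Y|X]=g_0$.

Where $g_0+g_W<0$ we have $|t-F_W|\le q$, and so $z\le f_W$. Where $g_0+g_W>0$ we have $|t-F_W|>2q$, and so $z>f_W$. Thus $P_W\in\mathcal G(\gamma)$.

For large $n$ we have $\int g_W=0$, and the negative part of $g_0+g_W$ has integral $c_3q^3$ for a constant $c_3>0$. Every classifier $h$ therefore has excess risk
$$\tfrac12\big(\|g_0+g_W\|_1-\langle h,g_0+g_W\rangle\big)\ge c_3q^3-\tfrac12|\langle h,g_W\rangle|.\tag{12}$$

**Correlations.** Fix $W'$ and put $\Delta=W-W'$. Let $\Psi$ be the autocorrelation of $\psi$. It has compact support, and its moments below order $\nu$ vanish. Integrating over $z$ and $t$ gives
$$\langle g_W,g_{W'}\rangle=3c_0q^3\iint\chi(y)^2\,\Psi\Big(\frac{y^\top\Delta u}{4\nu^2q}\Big)\,dy\,du.$$
Integrate first in the coordinate of $y$ corresponding to the entry of $\Delta u$ of largest absolute value, and expand $\chi^2$ by Taylor's theorem. The vanishing moments give
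$$|\langle g_W,g_{W'}\rangle|\le Cq^3\int\min(1,q/\|\Delta u\|)^{\nu+1}\,du.$$

For $j\le r$, write the $j$th power of this integral as an integral over $u_1,\dots,u_j$. The density of $\Delta$ is at most a constant times that of a standard Gaussian matrix, so we may bound the expectation using such a matrix.

Given $\Delta u_1,\dots,\Delta u_{i-1}$, the vector $\Delta u_i$ is then Gaussian with covariance $s_i^2I$. Here $s_i$ is the distance from $u_i$ to the span of its predecessors. The $i$th factor thus has conditional expectation at most $C\min(1,q/s_i)^\nu$.

The set of $u_i$ with $s_i\le s$ has measure $O(s^{\nu-i+1})$. Integration over $u_i$ therefore gives $O(q^{\nu-i+1})$, with an extra factor $\log n$ when $i=1$. Integrating in reverse order and using $n=q^{r-\nu}$, we find
$$n^j\,\mathbf E_W|\langle g_W,g_{W'}\rangle|^j\le Cq^{j(r+3)-j(j-1)/2}\log n,\tag{13}$$
uniformly in $W'$. For $j=r$, the right side is $o(n^{-r^2/d})$.

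**Queries.** Say that a function $\xi(X)\in[-1,1]$ *detects* $W$ if $\langle\xi,g_W\rangle^2>\|\xi\|_1/(8n)$. Let $E$ be the set of detected $W$ for which the inner product has a given sign, and let $b$ be its probability. With $W'$ an independent copy of $W$, the Cauchy–Schwarz and Hölder inequalities give
$$\frac{b^2\|\xi\|_1}{8n}\le\|\xi\|_2^2\,\mathbf E\big[\mathbf 1_E(W)\mathbf 1_E(W')\langle g_W,g_{W'}\rangle\big]\le\|\xi\|_1\,b^{2-1/r}\sup_{W'}\big(\mathbf E_W|\langle g_W,g_{W'}\rangle|^r\big)^{1/r}.$$
By (13), $b=o(n^{-r^2/d})$, uniformly in $\xi$.

For a query $\Phi$, put $\xi=(\Phi(\cdot,1)-\Phi(\cdot,-1))/2$. Its means under $P_W$ and $P_0$ satisfy $\mu_W-\mu_0=\langle\xi,g_W\rangle$ and $\mu_0\ge\|\xi\|_1/2$. If $\xi$ does not detect $W$, then $(\mu_W-\mu_0)^2\le\mu_0/(4n)$. This implies
$$|\mu_W-\mu_0|\le\tfrac12\sqrt{\mu_W/n}+\tfrac1{4n},\tag{14}$$
so $\mu_0$ is a legal answer under $P_W$.

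Fix the rule's random choices, and run it with the exact answers under $P_0$. This produces at most $n^{r^2/d}$ queries and an output $h$, none of which depends on $W$. With probability $1-o(1)$, neither the queries nor $h$ detect $W$.

Under $P_W$, let the oracle answer $\mu_0$ whenever that is legal, and $\mu_W$ otherwise. On the event above the rule outputs $h$. By (12), its excess risk is at least $c_3q^3-n^{-1/2}$. Since $\nu-r>6$, this is at least $c_3q^3/2$ for large $n$. Averaging over $W$ and the random choices proves the theorem. $\square$

We close with two remarks. First, the slack in (14) allows us to add $n^{-2}\operatorname{sign}(z-f_W)$ to $\mathbf E[Y|X]$. This makes the Bayes classifier unique.

Second, the centered one-sample likelihood ratios of $P_W$ and $P_{W'}$ have inner product $I=\int g_Wg_{W'}/(1-g_0^2)$ under $P_0$. The bound (13) holds for $I$, with $\chi^2/(1-\chi^2)$ replacing $\chi^2$ in the proof. Let $T$ be any square-integrable sum of functions of at most $r$ observations. By the Hoeffding decomposition and Cauchy–Schwarz,
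$$(\mathbf E_W\mathbf E_{P_W}T-\mathbf E_{P_0}T)^2\le\operatorname{Var}_{P_0}(T)\sum_{j=1}^r\binom nj\mathbf EI^j=o(\operatorname{Var}_{P_0}T).$$
This is the low-degree statement made in Section 4.
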